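# MIXED QUASI-VARIATIONAL INEQUALITIES WITH COULOMB FRICTION: EXISTENCE AND NONEXISTENCE IN THE ENERGY SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract-** We study the mixed quasi-variational inequality formed by a $\xi$-strongly monotone, $\eta$-Lipschitz operator on $H^1$ of a Lipschitz domain, a unilateral constraint translated by an $\ell$-Lipschitz mapping, and the unregularized Coulomb friction form. The friction coefficient $F$ is a bounded Borel function, and $F^*$ is its supremum up to sets of capacity zero. For a constant contact direction, a solution always exists if $F$ is quasi-continuous and
$$\arctan F^*+\arcsin\ell<\arcsin(\xi/\eta).$$
Except when $\ell=0$ and $\xi=\eta$, some problem with these constants has no solution if $F$ is not quasi-continuous or if the inequality is strictly reversed. The existence part extends, with a smaller bound, to variable contact directions. It solves the static Signorini problem with small quasi-continuous friction in every dimension, for bodies clamped away from the contact zone, with merely measurable, anisotropic, strongly monotone Lipschitz stress laws and all loads of finite energy. We also give a homogeneous isotropic plane body, pressed on a Cantor set with an arbitrarily small two-valued Borel friction coefficient, which has no equilibrium of finite energy.

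**Key words -** Mixed quasi-variational inequality, Coulomb friction, Moving set, Strongly monotone mapping, Capacity, Quasi-continuity, Nonexistence.

## 1. INTRODUCTION

Mixed quasi-variational inequalities combine a constraint that moves with the unknown and a nondifferentiable term $b(u,v)$. Salahuddin [19] treats them by a contraction argument, for sets $K(u)=m(u)+K$ and bounded forms $b$ that are linear in the first argument, and subadditive and convex in the second. If these properties hold for every first argument, then $b(u,\cdot)$ and $-b(u,\cdot)$ are both convex, so $b$ is bilinear.

The basic nondifferentiable form of this type is the virtual work of Coulomb friction [7]. Its first argument is the contact pressure, and it is convex because the pressure is nonnegative. The contraction argument does not apply to it, since $v\mapsto|v|$ is not Lipschitz continuous on $H^1$. The question is whether small constants still guarantee a solution.

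For a fixed obstacle, existence under small friction is due to Nečas, Jarušek and Haslinger [16], Jarušek [13], and Eck and Jarušek [8]; see also [9]. These proofs gain compactness from extra derivatives of the solution, and so they need regularity of the contact surface, the moduli and the load. Ballard and Iurlano [2] work in the energy space and reach large friction coefficients, for regular linearly elastic bodies in the plane. In [3] they treat a plane model with heterogeneous friction. For uniqueness, which we do not address, see [12, 18]. Without friction, the moving set problem is solvable when $\ell<\xi/\eta$ [17], and the sharpness of this bound is studied in [20].

In this paper we answer the question for single-valued operators.

- Theorem 2.1 proves existence for small quasi-continuous coefficients without any regularity theory. It covers composites, corners, nonlinear strongly monotone materials and moving foundations, in all dimensions.
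- Theorem 2.2 shows that, for a constant contact direction, quasi-continuity is necessary and the bound on the constants is sharp in the class of strongly monotone Lipschitz operators. The case of equality is left open.
- Theorem 2.3 shows that, without quasi-continuity, existence can fail for arbitrarily small friction even in homogeneous isotropic plane elasticity. We know of no earlier example of nonexistence for the static problem of a clamped linearly elastic body.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $\Gamma_D$ and $\Gamma$ be disjoint compact subsets of $\partial\Omega$. Let $W$ be the closure in $H^1(\Omega)$ of the smooth functions vanishing near $\Gamma_D$, and put $V=W^d$. The $H^1$ norms and their dual norms are written $\|\cdot\|$. The duality pairing is $\langle\cdot,\cdot\rangle$, and $U$ is the Riesz isometry of $W^*$ onto $W$, or of $V^*$ onto $V$. Fix a smooth $\chi\in W$ equal to $1$ near $\Gamma$.

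For $E\subset\Gamma$ put
$$\operatorname{cap}E=\inf\{\|\phi\|^2:\ \phi\in W,\ \phi\ge1\text{ a.e. near }E\}.$$
We assume $\operatorname{cap}\Gamma>0$. The abbreviation q.e. means outside a set of capacity zero. Let $\mathcal P$ be the set of nonnegative measures on $\Gamma$ that belong to $W^*$.

**Definition 1.1 [1, 11] -** A Borel function on $\Gamma$ is *quasi-continuous* if, for every $\varepsilon>0$, its restriction to the complement of some relatively open set of capacity less than $\varepsilon$ is continuous.

The data of the problem are as follows.

(1) $A:V\to V^*$ and $m:V\to V$ satisfy, with $0<\xi\le\eta$ and $0\le\ell<1$,
$$\langle Au-Av,u-v\rangle\ge\xi\|u-v\|^2,\qquad \|Au-Av\|\le\eta\|u-v\|,\qquad \|m(u)-m(v)\|\le\ell\|u-v\|.$$
The load is included in $A$.

(2) The contact direction $\nu$ is a quasi-continuous unit vector field on $\Gamma$. There is a Lipschitz field $N$ on $\overline\Omega$ with $|N|\le1$ and $N\cdot\nu\ge c_0>0$ q.e. on $\Gamma$. We write $v_\nu=v\cdot\nu$ and $v_T=v-v_\nu\nu$.

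(3) The gap $g\ge0$ is bounded and quasi-continuous.

(4) The friction coefficient $F\ge0$ is a bounded Borel function on $\Gamma$, and $F^*$ is the least constant with $F\le F^*$ q.e.

Every continuous $\nu$ satisfies (2). So does the inner normal of a Lipschitz polyhedron, because its faces of codimension at least two have capacity zero.

Put
$$K=\{v\in V:\ v_\nu+g\ge0\text{ q.e. on }\Gamma\},\qquad K(u)=m(u)+K,\qquad b(p,v)=\int F|v_T|\,dp.$$
We seek $u\in K(u)$ and a pressure $p\in\mathcal P$ such that
$$
\begin{gathered}
\langle Au,v-u\rangle+b(p,v)-b(p,u)\ge\int(v-u)_\nu\,dp\quad\text{for all }v\in V,\\
(u-m(u))_\nu+g=0\quad p\text{-a.e.}
\end{gathered}\tag{1.1}
$$
For $v\in K(u)$ the right side is nonnegative, which gives the usual mixed quasi-variational inequality. For $m=0$ and the operator of elasticity, (1.1) is the Signorini problem with Coulomb friction.

The first two lemmas are known.

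**Lemma 1.1 [1, 11] -**

(a) Elements of $W$ have quasi-continuous traces on $\Gamma$, and $\operatorname{cap}\{|\phi|>s\}\le\|\phi\|^2/s^2$. If $v\in V$, then $|v|\in W$ and $\|\,|v|\,\|\le\|v\|$.

(b) Capacity is countably subadditive, continuous along increasing sequences, outer regular, and inner regular on Borel sets. Points have capacity zero.

(c) $\mathcal P$ is a closed convex cone in $W^*$. If $p\in\mathcal P$, then $Up\ge0$, $p(E)\le\|p\|(\operatorname{cap}E)^{1/2}$, and $\langle p,\phi\rangle=\int\phi\,dp$ for $\phi\in W$.

(d) For Borel $E\subset\Gamma$, the element $\phi_E$ of least norm in $\{\phi\in W:\phi\ge1\text{ q.e. on }E\}$ satisfies $\|\phi_E\|^2=\operatorname{cap}E$ and $0\le\phi_E\le1$. It equals $U\lambda_E$ for a measure $\lambda_E\in\mathcal P$ carried by $\overline E$. If $E$ is compact, then $\lambda_E(E)=\operatorname{cap}E$.

By (a) and (c), a signed or vector measure $q$ with $|q|\le p\in\mathcal P$ satisfies $\|q\|\le\|p\|$. By (a) and Rellich's theorem,
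$$v_n\rightharpoonup0\text{ in }V\quad\Longrightarrow\quad |v_n|\rightharpoonup0\text{ in }W\quad\Longrightarrow\quad \int|v_n|\,dp\to0\ \text{ for each }p\in\mathcal P.\tag{1.2}$$

**Lemma 1.2 [15] -** Every noncompact closed convex subset of a Banach space has a Lipschitz self-mapping $S$ with $\inf_x\|Sx-x\|>0$.

**Lemma 1.3 -** The inequality in (1.1) holds if and only if there is a Borel field $\zeta$ such that
$$Au=(\nu+\zeta)p,\qquad\text{and}\qquad \zeta\cdot\nu=0,\quad|\zeta|\le F,\quad\zeta\cdot u_T=-F|u_T|\quad p\text{-a.e.}\tag{1.3}$$

**Proof -** Put $q=Au-\nu p$. Testing with $u\pm v$ gives $|\langle q,v\rangle|\le b(p,v)$. By the Hahn–Banach theorem $q$ extends to $L^1(p)^d$ with the same bound. Hence $q=\zeta p$ with $\zeta\cdot\nu=0$ and $|\zeta|\le F$. Testing with $0$ gives $\langle q,u\rangle\le-b(p,u)$, which is the last relation in (1.3). The converse follows by integration. ∎

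The next lemma is a version of Fuglede's duality between quasi-continuous functions and measures [10].

**Lemma 1.4 -** (a) Let $h$ be quasi-continuous, with $|h|\le\phi$ q.e. for some $\phi\in W$. If $p_n\rightharpoonup p$ in $\mathcal P$, then $\int h\,dp_n\to\int h\,dp$.

(b) If $h$ is a bounded Borel function and $p\mapsto\int h\,dp$ is norm continuous on $\mathcal P$, then $h$ is quasi-continuous.

**Proof -** (a) The norms and masses of the $p_n$ are bounded. The claim therefore holds for continuous $h$, by uniform approximation with elements of $W$. A quasi-continuous $h$ with $|h|\le M$ agrees, outside a set of capacity less than $\varepsilon$, with a continuous function having the same bound. Replacing $h$ by that function changes the integral by at most $2M\|p_n\|\sqrt\varepsilon$. Finally, truncating a general $h$ at height $M$ changes the integral by at most $\|p_n\|\,\|(\phi-M)^+\|$, which tends to zero uniformly in $n$. The same bounds hold for $p$.

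(b) The graph of $p\mapsto\int h\,dp$ over $\{p\in\mathcal P:\|p\|\le1\}$ is bounded, closed and convex, hence weakly compact. Separate it strictly from its translate by $(0,\varepsilon)$. The separating hyperplane cannot be vertical, and the graph contains the origin. We thus obtain $\phi\in W$ with
$$\Big|\int(h-\phi)\,dp\Big|\le\varepsilon\|p\|\quad\text{for all }p\in\mathcal P.$$
Take $p=\lambda_E$ for compact subsets $E$ of $\{h-\phi>s\}$ and of $\{h-\phi<-s\}$. This gives $\operatorname{cap}\{|h-\phi|>s\}\le2\varepsilon^2/s^2$. With $\varepsilon=4^{-n}$ and $s=2^{-n}$ we get quasi-continuous functions converging to $h$ uniformly outside sets of arbitrarily small capacity. ∎

We measure the size of the friction by
$$\upsilon=\frac{F^*}{\sqrt{1+F^{*2}}}\quad\text{if }\nu\text{ is constant},\qquad \upsilon=\frac{F^*(1+\|\nabla N\|_\infty)}{c_0-F^*}\quad\text{otherwise},$$
where $F^*<c_0$ is required in the second case. The smallness condition is
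$$\upsilon<1\quad\text{and}\quad\arcsin\upsilon+\arcsin\ell<\arcsin(\xi/\eta).\tag{1.4}$$
For constant $\nu$ we have $\arcsin\upsilon=\arctan F^*$.

The following nonlinear test function takes the place of regularity estimates. It is akin to the change of variable of de Saxcé and Feng [6], but we apply it to differences.

**Lemma 1.5 -** Assume (1.4). There are a mapping $T:V\to V$ and a constant $c>0$ with the following properties.

(a) $\|Tv-v\|\le\upsilon\|v\|$, and $Tv_n\rightharpoonup0$ whenever $v_n\rightharpoonup0$.

(b) At q.e. point of $\Gamma$, $(\nu+\zeta)\cdot Tv\le v_\nu$ for all $\zeta\perp\nu$ with $|\zeta|\le F^*$.

(c) If $z=(u-m(u))-(u'-m(u'))$, then $\langle Au-Au',Tz\rangle\ge c\|z\|^2$.

**Proof -** For constant $\nu$, let $\varphi=\arctan F^*$ and
$$Tv=v-\sin\varphi\,\big(\cos\varphi\,|v_T|\,\nu+\sin\varphi\,v_T\big).$$
The two terms in parentheses are orthogonal in $V$, so $\|Tv-v\|\le\sin\varphi\,\|v_T\|$. Moreover,
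$$(\nu+\zeta)\cdot Tv=v_\nu-\sin\varphi\cos\varphi\,|v_T|+\cos^2\!\varphi\;\zeta\cdot v_T\le v_\nu.$$
For variable $\nu$, let $Tv=v-F^*(c_0-F^*)^{-1}|v|N$. The norm bound follows from the product rule, and (b) follows from $(\nu+\zeta)\cdot N\ge c_0-F^*$. In both cases (1.2) gives the weak convergence in (a).

For (c), let $u\ne u'$ and consider the four vectors
$$U(Au-Au'),\qquad u-u',\qquad z,\qquad Tz.$$
The angles between consecutive ones are at most $\arccos(\xi/\eta)$, $\arcsin\ell$ and $\arcsin\upsilon$. By (1.4) the sum $\omega$ of these three numbers is less than $\pi/2$. Also $\|Au-Au'\|\ge\xi\|z\|/2$ and $\|Tz\|\ge(1-\upsilon)\|z\|$. The triangle inequality for angles gives (c) with $c=\frac12\xi(1-\upsilon)\cos\omega$. ∎

The last lemma rests on the phenomenon of Cioranescu and Murat [5], which we need inside an arbitrary set of positive capacity.

**Lemma 1.6 -** For each $k>1$ there is $c_k>0$ with the following property. Let $E\subset\Gamma$ be compact with $\operatorname{cap}E=\rho^2>0$. Then there are a nonempty closed convex set $B\subset\mathcal P$ and a $k$-Lipschitz mapping $S:B\to B$ such that every $\lambda\in B$ is carried by $E$ and
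$$U\lambda\le1,\qquad\|\lambda\|\le\rho,\qquad\|S\lambda-\lambda\|\ge c_k\rho.$$

**Proof -** Let $\operatorname{cap}_n$ be the capacity defined by $\|\phi\|^2+n\|\phi\|_{L^2}^2$. It has the properties in Lemma 1.1(b).

Suppose $G'$ is compact and $0<\operatorname{cap}G'\to0$. Then $\phi_{G'}/\|\phi_{G'}\|\rightharpoonup0$, since its inner product with a bounded $\psi\in W$ is at most $\|\psi\|_\infty(\operatorname{cap}G')^{1/2}$ in modulus. By Rellich's theorem, for fixed $n$, we have $\operatorname{cap}_nG'\le2\operatorname{cap}G'$ once $\operatorname{cap}G'$ is small.

Call a Borel set $G\subset E$ *good* if $\operatorname{cap}_nG\le8\operatorname{cap}G$. The empty set is good, and so are unions of increasing sequences of good sets. Suppose $G$ is good and $\operatorname{cap}G<\rho^2/4$. Then $E\cap\{\phi_G\le1/2\}$ has positive capacity, so it contains a compact set $G'$ of arbitrarily small positive capacity. The minimality of $\phi_G$ gives
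$$\operatorname{cap}(G\cup G')\ge\|\phi_G\|^2+\|\phi_{G\cup G'}-\phi_G\|^2\ge\operatorname{cap}G+\tfrac14\operatorname{cap}G'.$$
Hence $G\cup G'$ is good and has strictly larger capacity. Continue by transfinite recursion. The process stops at a countable ordinal and yields a good set $E_n$ with $\operatorname{cap}E_n\ge\rho^2/4$.

Let $\psi_n$ be the minimizer for $\operatorname{cap}_nE_n$, and let $\lambda_n=\lambda_{E_n}$. Then
$$\psi_n\rightharpoonup0,\qquad \|\psi_n\|^2\le8\operatorname{cap}E_n,\qquad \langle\lambda_n,\psi_n\rangle\ge\operatorname{cap}E_n.$$
Along a subsequence, therefore, $\lambda_n\rightharpoonup\lambda_0$ and $\rho/6\le\|\lambda_n-\lambda_0\|\le2\rho$. Along a further subsequence the differences are so nearly orthogonal that
$$\tfrac17\rho\|x\|_{l^2}\le\Big\|\sum x_n(\lambda_n-\lambda_0)\Big\|\le3\rho\|x\|_{l^2}.$$

Let $B$ be the image of $\Delta=\{x\in l^2:x_n\ge0,\ \sum x_n\le1\}$ under $x\mapsto\lambda_0+\sum x_n(\lambda_n-\lambda_0)$. It lies in the closed convex hull of the $\lambda_n$, so its elements have the required support and bounds. Apply Lemma 1.2 to the fixed set $\Delta$ and transfer the mapping to $B$. We get $S_0:B\to B$ with a universal Lipschitz constant and with displacement at least a universal positive multiple of $\rho$. Take $S=(1-\varepsilon)I+\varepsilon S_0$, with $\varepsilon>0$ depending only on $k$. ∎

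## 2. MAIN RESULTS

We first construct approximate solutions and prove that subsequences converge strongly. We then show that the hypotheses are necessary.

Choose a dense sequence $\{\mu_j\}$ in the unit ball of $\mathcal P$, and put $\mu=\sum2^{-j}\mu_j$. Then
$$h\text{ quasi-continuous and }h\ge0\ \mu\text{-a.e.}\quad\Longrightarrow\quad h\ge0\text{ q.e. on }\Gamma.\tag{2.1}$$
Indeed, by Lemma 1.4(a), $\min\{1,h^-\}$ has integral zero against every element of $\mathcal P$, and in particular against every $\lambda_E$.

The following penalty scheme is of the type used in [8, 9].

**Algorithm 2.1-** For $n=1,2,\dots$, choose $u_n\in V$ with $Au_n=(\nu+\zeta_n)p_n$, where
$$w_n=u_n-m(u_n),\qquad p_n=n\min\{1,((w_n)_\nu+g)^-\}\,\mu,\qquad\zeta_n=-\frac{F\,(u_n)_T}{\max\{|(u_n)_T|,1/n\}}.$$

Such a $u_n$ exists. By (1.2) the trace mapping $V\to L^1(\mu)^d$ is compact, so the convex set $\{h\mu:|h|\le n(1+F^*)\}$ is compact in $V^*$. Send an element $t$ of this set to the right side of the equation evaluated at $A^{-1}t$. This self-mapping is continuous, by dominated convergence and compactness, and Schauder's theorem applies.

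**Theorem 2.1-** Assume (1)–(4) and (1.4), and let $F$ be quasi-continuous. Then problem (1.1) has a solution. More precisely, every sequence $\{u_n\}$ given by Algorithm 2.1 is relatively compact in $V$, and each of its cluster points solves (1.1) with some $p\in\mathcal P$.

**Proof-** The mapping $I-m$ is a bi-Lipschitz bijection of $V$. Let $w\in K$ and $u=(I-m)^{-1}w$. At $p_n$-almost every point we have $(w_n)_\nu<-g\le w_\nu$. Hence Lemma 1.5(b) gives $\langle Au_n,T(w_n-w)\rangle\le0$. By Lemma 1.5(c),
$$c\|w_n-w\|^2\le-\langle Au,T(w_n-w)\rangle.\tag{2.2}$$

Taking $w=0$ shows that $\{w_n\}$, $\{u_n\}$ and $\{Au_n\}$ are bounded. For $\phi\in W$, apply Lemma 1.5(b) to $v=-|\phi|N$. We obtain
$$c_0\int|\phi|\,dp_n\le-\langle Au_n,Tv\rangle\le2\|Au_n\|\,\|v\|.$$
Thus $\{p_n\}$ is bounded in $W^*$, and the masses $p_n(\Gamma)$ are bounded.

From any subsequence extract another with $w_n\rightharpoonup w$ and $p_n\rightharpoonup p\in\mathcal P$. By (1.2), $w_n\to w$ in $L^1(\mu)$. Therefore
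$$\int\min\{1,(w_\nu+g)^-\}\,d\mu=\lim p_n(\Gamma)/n=0,$$
and $w\in K$ by (2.1). We may now use this $w$ in (2.2). Since $T(w_n-w)\rightharpoonup0$, the right side tends to zero. Hence $w_n\to w$ and $u_n\to u=(I-m)^{-1}w$ in norm.

For $v\in V$ we have $\zeta_n\cdot v\ge-F|v_T|$ and $-\zeta_n\cdot u_n\ge F(|(u_n)_T|-1/n)$. Consequently
$$\langle Au_n,v-u_n\rangle+b(p_n,v)-b(p_n,u_n)\ge\int(v-u_n)_\nu\,dp_n-\frac{F^*p_n(\Gamma)}n.$$
We also have $\int((w_n)_\nu+g)\,dp_n\le0$. In all these integrals, replacing $u_n,w_n$ by $u,w$ causes an error $O(\|u_n-u\|)$. The resulting integrands are quasi-continuous and dominated by elements of $W$, so Lemma 1.4(a) lets us pass to the limit. We obtain the inequality in (1.1) and $\int(w_\nu+g)\,dp\le0$. The last integrand is nonnegative q.e., so it vanishes $p$-a.e. ∎

**Corollary 2.1-** Let $\Gamma_D$ have positive surface measure, and let $\kappa$ be a constant in Korn's inequality $\|v\|^2\le\kappa\|e(v)\|_{L^2}^2$ on $V$, where $e(v)$ is the symmetric gradient. Let the stress law $\sigma(x,e)$ be measurable in $x$, $\alpha$-strongly monotone and $\beta$-Lipschitz in $e$, with $\sigma(\cdot,0)\in L^2$. Assume (2)–(4). If $F$ is quasi-continuous and $\upsilon<\alpha/(\kappa\beta)$, then the Signorini problem with Coulomb friction has a solution for every load $f\in V^*$.

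**Proof-** Apply Theorem 2.1 with $m=0$, $\xi=\alpha/\kappa$, $\eta=\beta$ and
$$\langle Au,v\rangle=\int_\Omega\sigma(x,e(u)):e(v)\,dx-\langle f,v\rangle.\qquad∎$$

In particular, every sufficiently small constant or continuous coefficient is admissible, with a bound independent of the load and the gap.

**Theorem 2.2-** Let $\nu$ be constant and $g=0$, and let $F$ satisfy (4). Let $0<\xi\le\eta$ and $0\le\ell<1$, with $\ell>0$ or $\xi<\eta$. Suppose that either

(a) $F$ is not quasi-continuous, or

(b) $\arctan F^*+\arcsin\ell>\arcsin(\xi/\eta)$.

Then there are $A$ and $m$ satisfying (1) for which problem (1.1) has no solution.

**Proof-** Put $\varphi=\arctan F^*$ and fix a unit vector $\tau\perp\nu$. For $0\le\theta<\pi/2-\varphi$, let $Q$ be the rotation with
$$Q\nu=\cos\theta\,\nu-\sin\theta\,\tau,\qquad Q\tau=\sin\theta\,\nu+\cos\theta\,\tau,$$
which fixes the vectors orthogonal to $\nu$ and $\tau$. Given $D>0$ and a mapping $\Theta:V\to\mathcal P$, define $A$ and $m$ by
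$$u=D\chi\tau+QU(Au),\qquad m(u)=(U\Theta(u))\,\nu.\tag{2.3}$$
Then $A$ is affine, $1$-Lipschitz and $(\cos\theta)$-strongly monotone. The mappings $m$ and $\Theta$ have the same Lipschitz constant.

Suppose $(u,p)$ solves (1.1). By Lemma 1.3, $u_\nu=U\lambda$, where
$$\lambda=(\cos\theta+\sin\theta\;\zeta\cdot\tau)\,p\ \ge\ (\cos\theta-F^*\sin\theta)\,p.$$
The last factor is positive, so $\lambda\in\mathcal P$. The function $U(\lambda-\Theta(u))$ is nonnegative q.e. on $\Gamma$ and vanishes $\lambda$-a.e. Integrating it against $\lambda-\Theta(u)$ gives $\|\lambda-\Theta(u)\|^2\le0$. Thus every solution satisfies
$$\lambda=\Theta(u).\tag{2.4}$$

*Case (a).* Take $\theta=0$, so that $\lambda=p$. By Lemma 1.4(b), $\Phi(p)=\int F\,dp$ is discontinuous on $\mathcal P$. Choose $p_n\to p_*$ in $\mathcal P$, a number $\delta>0$ and a sign $\epsilon$ with
$$\epsilon(\Phi(p_n)-\Phi(p_*))\ge2\delta\quad\text{for all }n.$$
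Define $P:\mathbb R\to\mathcal P$ by $P(y)=p_*$ for $y\le0$, $P(1/n)=p_n$, and $P(y)=p_1$ for $y\ge1$, with affine interpolation in between. By first passing to a rapidly convergent subsequence, we make the Lipschitz constant of $P$ as small as we wish. Set
$$s(u)=-\langle Au,\chi\tau\rangle,\qquad y(u)=\delta-\epsilon(s(u)-\Phi(p_*)),\qquad\Theta(u)=P(y(u)).$$
Then $\Theta$ has an arbitrarily small Lipschitz constant $\ell'$, independently of $D$.

At a solution put $q=\zeta p$, so that $u_T=D\chi\tau+Uq$. We have $s(u)\le\Phi(p)$, and by (1.3)
$$Ds(u)-\|q\|^2=\int F|u_T|\,dp\ge D\Phi(p)-F^{*2}\|p\|^2.$$
By (2.4), $p$ lies in the bounded range of $P$. For large $D$ it follows that $|s(u)-\Phi(p)|<\delta$. If $y(u)\le0$, then $p=p_*$, which gives $y(u)>0$. If $y(u)>0$, then $\epsilon(\Phi(p)-\Phi(p_*))\ge2\delta$, which gives $y(u)<0$. So there is no solution.

*Case (b).* Put $\omega=\theta+\varphi$, take any $\ell'>\cos\omega$, and let $k=\ell'/\cos\omega$. Fix $0<\delta<c_k/k$. By the definition of $F^*$, there is a compact set $E$ of capacity $\rho^2>0$ on which
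$$|\tan(\theta+\arctan F)-\tan\omega|\le\delta.$$
With $B$ and $S$ from Lemma 1.6, define $\Lambda(u)\in W^*$ and $\Theta(u)$ by
$$U\Lambda(u)=\cos\omega\;(u-D\chi\tau)\cdot(\cos\omega\,\nu-\sin\omega\,\tau),\qquad\Theta(u)=S(\operatorname{Proj}_B\Lambda(u)).$$
The mapping $\Theta$ is $\ell'$-Lipschitz.

At a solution, $\lambda\in B$ by (2.4). Also $|Au|\le c'\lambda$ as measures, where $c'=(1+F^*)/(\cos\theta-F^*\sin\theta)$. Since $U$ preserves positivity and $U\lambda\le1$, we get $u\cdot\tau\ge D-c'$ q.e. on $\Gamma$. Take $D>c'$. Then $\zeta=-Fu_T/|u_T|$.

The component $u^\perp$ of $u$ orthogonal to $\nu$ and $\tau$ satisfies $\|u^\perp\|^2=\int\zeta\cdot u^\perp dp\le0$. Hence $\zeta=-F\tau$, and (2.3) gives
$$(u-D\chi\tau)\cdot\tau=-U\big[\tan(\theta+\arctan F)\,\lambda\big].$$
It follows that $\|\Lambda(u)-\lambda\|\le\delta\rho$. By (2.4), $\|\lambda-S\lambda\|\le k\delta\rho<c_k\rho$, a contradiction.

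*Matching the constants.* Multiplying $A$ by a positive number only rescales $p$. Suppose first that $\ell>0$. In case (a) take $\ell'\le\ell$. In case (b) choose $0\le\theta\le\arccos(\xi/\eta)$ with
$$\pi/2-\arcsin\ell<\theta+\varphi<\pi/2,$$
and take $\ell'=\ell$. In both cases $\eta A$ and $m$ satisfy (1).

Suppose now that $\ell=0$. In case (a), $\cos\theta=1>\xi/\eta$. In case (b), $\cos\theta>\sin\varphi>\xi/\eta$, and we let $\theta$ approach $\pi/2-\varphi$. In both cases $\ell'$ can be arbitrarily small. Since $m$ is parallel to $\nu$, the substitution $w=u-m(u)$ preserves the tangential part. It turns the problem into one with no moving term and with operator $A\circ(I-m)^{-1}$. This operator differs from $A$ by a mapping with Lipschitz constant at most $\ell'/(1-\ell')$. For small $\ell'$, a positive multiple of it satisfies (1). ∎

The mappings in Theorem 2.2 are nonlocal, so the theorem does not say that (1.4) is optimal for elastic bodies. The failure of existence without quasi-continuity, however, does occur in classical elasticity. We use a Cantor punch, a model of roughness that goes back to [4].

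**Theorem 2.3-** Let $d=2$, and let $\Omega$ coincide with the upper half-plane near the segment $[0,1]\times\{0\}$. Let $\Gamma_D$ have positive length and be disjoint from this segment. Let the body be homogeneous, isotropic and linearly elastic, in plane strain, with Poisson ratio in $(-1,1/2)$. Take $\nu=(0,1)$, $g=0$ and $m=0$.

For every $F_1\in(0,1/2]$ there are a Cantor set $\Gamma\subset[0,1]$ and a Borel function $F:\Gamma\to\{F_1/2,F_1\}$ such that, for every body force $f\in L^2(\Omega)^2$, any solution of (1.1) has $p=0$. Consequently, there is no solution whenever the displacement caused by $f$ without the obstacle has negative normal component at some point of $\Gamma$.

**Proof-** Let $(u,p)$ be a solution. Here $\zeta$ is a scalar function with $|\zeta|\le1/2$. In suitable units, Flamant's formulas [14, Chapter 2] give, q.e. on $[0,1]$,
$$
\begin{aligned}
u_2(x)&=\int\Big[\log\frac1{|x-y|}+\gamma\,\zeta(y)\operatorname{sgn}(x-y)\Big]dp(y)+h_2(x),\\
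u_1(x)&=\int\Big[\zeta(y)\log\frac1{|x-y|}-\gamma\operatorname{sgn}(x-y)\Big]dp(y)+h_1(x).
\end{aligned}\tag{2.5}
$$
The constant $\gamma>0$ depends only on the Poisson ratio. The remainder $(h_1,h_2)$ is the trace of a field that solves the Lamé system with an $L^2$ force and zero traction near the segment. That field is locally in $H^2$, so $|h_i(x)-h_i(x')|\le M|x-x'|^{1/2}$ for some $M$. Below, $C$ and the constants in $O(\cdot)$ depend only on $\gamma$.

*The construction.* Let $r>0$ be small and put $L=\log(1/r)$. Construct $\Gamma$ from $[0,1]$ by repeatedly keeping the two end intervals of relative length $r$. A *cell* of level $k$ is the part of $\Gamma$ in one of the $2^k$ intervals of length $r^k$. A cell $I$ has a left child $I_-$ and a right child $I_+$. Its uniform probability measure $\sigma_I$ has bounded logarithmic potential, so $\sigma_I\in\mathcal P$ and $\operatorname{cap}I>0$.

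Let $I_k(x)$ be the cell of level $k$ containing $x$, and put $\epsilon_k(x)=\pm1$ according as $I_{k+1}(x)=I_k(x)_\pm$. Define
$$X(x)=2L\limsup_{n\to\infty}\Big|\frac1n\sum_{k<n}\epsilon_k(x)\Big|,\qquad
F(x)=\begin{cases}F_1,&X(x)\le\frac34\gamma F_1,\\ F_1/2,&\text{otherwise.}\end{cases}$$
Then
$$|X-\gamma F|\ge\gamma F_1/4\quad\text{everywhere on }\Gamma.\tag{2.6}$$
Suppose $p\ne0$. We shall show that friction shifts the pressure between the two children of a cell in such a way that $|X-\gamma F|\le C/L$ holds $p$-a.e.

*Step 1: localization.* For a cell $I$ of level $k$, with ancestors $I^j$ of levels $j<k$, put
$$\mathcal E(I)=r\,p(I)+\sum_{j<k}r^{k-j}p(I^j)+Mr^{k/2}.$$
For $r\le1/4$, counting descendants shows that
$$\sum_J\mathcal E(J)\le C\,\mathcal E(I),\tag{2.7}$$
where $J$ runs over the subcells of $I$ of any one level.

For distinct $x,y\in I$, let $n_I(x,y)$ be the number of proper subcells of $I$ that contain both points. Then
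$$\log(1/|x-y|)=kL+Ln_I(x,y)+O(r).$$
If $y\notin I$ and $I^j$ is the smallest ancestor containing $y$, this logarithm varies by $O(r^{k-j})$ as $x$ runs over $I$, and $\operatorname{sgn}(x-y)$ is constant. So there are constants $a_I,a_I'$ such that, for q.e. $x\in I$,
$$
\begin{aligned}
u_2(x)&=a_I+\int_I\big[Ln_I(x,y)+\gamma\zeta(y)\operatorname{sgn}(x-y)\big]dp(y)+O(\mathcal E(I)),\\
u_1(x)&=a_I'+\int_I\big[Ln_I(x,y)\zeta(y)-\gamma\operatorname{sgn}(x-y)\big]dp(y)+O(\mathcal E(I)).
\end{aligned}\tag{2.8}
$$

*Step 2: two averages.* Let $J=I_\pm$ and put
$$Y_\pm=a_I+2Lp(I_\pm)\pm\gamma\int_{I_\mp}\zeta\,dp.$$
For $y\in J$ we have
$$\int n_I(x,y)\,d\sigma_J(x)=2,\qquad s(y):=\int\operatorname{sgn}(x-y)\,d\sigma_J(x)=-\sum_{i\ge1}2^{-i}\epsilon_{k+i}(y).$$
Since $u_2\ge0$ $\sigma_J$-a.e., averaging (2.8) gives
$$Y_\pm\ge-\gamma\Big|\int_Js\zeta\,dp\Big|-C\mathcal E(I).\tag{2.9}$$

The Cauchy–Schwarz inequality, applied at each level, gives
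$$\iint_{J\times J}n_I\,dp\,dp=\sum_{\text{cells }J'\subset J}p(J')^2\ge2p(J)^2.$$
Also $\iint_{J\times J}\operatorname{sgn}(x-y)\,dp\,dp=0$. Since $u_2=0$ $p$-a.e., averaging (2.8) against $p$ gives, for every real $\theta$,
$$Y_\pm\le\gamma\int_I|\zeta-\theta|\,dp+C\mathcal E(I)\qquad\text{if }p(I_\pm)>0.\tag{2.10}$$

Use (2.10) with $\theta=0$ for the heavier child, and (2.9) for the other. For every cell we obtain
$$|p(I_+)-p(I_-)|\le\frac CL\big(p(I)+\mathcal E(I)\big).\tag{2.11}$$
Together with (2.7) and the series for $s$, this yields
$$\Big|\int_Js\,dp\Big|\le\frac CL\big(p(I)+\mathcal E(I)\big).\tag{2.12}$$

*Step 3: typical points.* Write $P_k=p(I_k(x))$. By the Borel–Cantelli lemma and martingale convergence, for $p$-a.e. $x$ we have $P_k\ge3^{-k}$ for large $k$, and
$$\int_{I_k(x)}|\zeta-\zeta(x)|\,dp=o(P_k).$$
We claim that at such a point, if $r$ is small, then for all large $k$
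$$\mathcal E(I_k(x))\le8rP_k,\qquad\tfrac13P_k\le p(I_k(x)_\pm)\le\tfrac23P_k.\tag{2.13}$$

Put $R_k=\sum_{j<k}r^{k-j}P_j$, so that $R_{k+1}=r(R_k+P_k)$. If $R_k>P_k$ for all large $k$, then $P_k$ decays at least like $(2r)^k$, which is impossible. Thus $R_k\le P_k$ for arbitrarily large $k$. For large $k$ we also have $Mr^{k/2}\le rP_k$. When both hold, (2.11) gives the second part of (2.13), and hence $R_{k+1}\le6rP_{k+1}$. The claim follows by induction.

Now use (2.9), (2.10) and (2.12) for both children of $I=I_k(x)$, with $\theta=\zeta(x)$. Since $r\le1/L$, they give $|Y_+-Y_-|\le(C/L+o(1))P_k$. This means that
$$\limsup_{k\to\infty}\Big|2L\,\frac{p(I_k(x)_+)-p(I_k(x)_-)}{P_k}+\gamma\zeta(x)\Big|\le\frac CL.$$
The quotient is the conditional expectation of $\epsilon_k$ given the cell of level $k$, with respect to $p/p(\Gamma)$. By the strong law for bounded martingale differences,
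$$\big|X-\gamma|\zeta|\big|\le C/L\quad p\text{-a.e.}\tag{2.14}$$

*Step 4: almost no point sticks.* Suppose $p\{u_1=0\}>0$. By Step 3 and a countable decomposition, there are $\theta\in[-\frac12,\frac12]$, an integer $k_0$ and a set $Z$ with $p(Z)>0$ such that the following hold for $x\in Z$ and $k\ge k_0$: we have $u_1(x)=u_2(x)=0$, the relations (2.8) and (2.13) are valid, and
$$\int_{I_k(x)}|\zeta-\theta|\,dp\le\frac rL\,p(I_k(x)).$$
By the density theorem, some cell $I$ of level $k\ge k_0$ has $p(Z\cap I)\ge\frac34p(I)>0$. For $x\in Z\cap I$,
$$L\int_In_I(x,y)|\zeta(y)-\theta|\,dp(y)=L\sum_{j>k}\int_{I_j(x)}|\zeta-\theta|\,dp\le2r\,p(I).$$
Apply (2.8) to $u_1-\theta u_2$, which vanishes on $Z$. It follows that the function
$$x\mapsto\int_I\operatorname{sgn}(x-y)\,(1+\theta\zeta(y))\,dp(y)$$
has oscillation at most $Cr\,p(I)$ on $Z\cap I$. But $1+\theta\zeta\ge3/4$ and $p$ has no atoms, so this oscillation is at least $\frac32p(Z\cap I)\ge p(I)$. This is impossible for small $r$.

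Hence $u_1\ne0$ $p$-a.e., and (1.3) gives $|\zeta|=F$ $p$-a.e. For $L>4C/(\gamma F_1)$, (2.14) contradicts (2.6). The choice of $r$ depends only on $\gamma$ and $F_1$, so $p=0$ for every $f$.

Finally, $p=0$ means that $u$ is the displacement without the obstacle, which is continuous near the segment. If $u_2$ is negative at a point of $\Gamma$, it is negative on a whole cell, and then $u\notin K$. ∎

Smooth loads of the kind excluded in Theorem 2.3 exist. Take a smooth field $u^0$, supported near the segment, with zero traction and with $u^0_2<0$ on $[0,1]$, and put $f=-\operatorname{div}\sigma(e(u^0))$. The theorem does not conflict with existence results for regular data and coefficients defined almost everywhere, because any nonzero pressure here would be singular with respect to length.
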